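# TWO DICHOTOMIES FOR CLIQUE-CONNECTING FORESTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(G)$ be the convex hull of the forests of a graph $G$ that connect no two nonadjacent vertices. We study how $P(G)$ depends on the non-edges of $G$ when universal vertices may be added freely. First, nonnegativity and rank inequalities describe the polytopes of $G$ and of all such extensions if and only if two stable sets cover the non-edges of $G$. In that case we give a totally dual integral description. Then we classify all graph classes closed under taking induced subgraphs and adding universal vertices. Suppose that, apart from boundedly many vertices whose non-neighbours contain only cliques of bounded size, each graph of the class is of the above kind or is a nearly complete split graph. Then optimizing over $P(G)$ admits a polynomial time approximation scheme. In every other such class the problem is APX-hard, and the stable set polytope of each cubic graph is a projection of a face of some $P(G)$, with $G$ of linear size.

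**Keywords.** Forest, polytope, rank facet, approximation scheme, dichotomy.

**Mathematics Subject Classification.** 90C27, 90C57, 68W25.

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph, with complement $\overline G$. For $U\subseteq V$, write $E(U)$ for the set of edges inside $U$. Following Cornaz [5], a forest $F\subseteq E$ is *clique-connecting* if the vertices of each tree of $(V,F)$ are pairwise adjacent in $G$. Isolated vertices count as trees. We denote by $P(G)$ the convex hull of the characteristic vectors of these forests. The *rank inequality* of $A\subseteq E$ is $x(A)\le \mathrm{rk}(A)$, where $\mathrm{rk}(A)$ is the largest size of a clique-connecting forest contained in $A$.

It is shown in [5] that the clique-connecting forests are the integer solutions of

$$x\ge 0,\qquad x(E(U))\le |U|-\begin{cases}1&\text{if $U$ is a clique,}\\ 2&\text{otherwise,}\end{cases}\qquad \emptyset\ne U\subseteq V. \tag{1}$$

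That paper also derives facets of $P(G)$ from stable set polytopes, and gives a family of rank facets. It records two cases in which $P(G)$ is completely known. For a disjoint union of complete graphs it is the forest polytope, and for a triangle-free graph it is the matching polytope. In general, optimizing over $P(G)$ is at least as hard as colouring $\overline G$. Our aim is to find which patterns of non-edges cause the difficulty.

The question has a natural reading in terms of networks. Given a weighted network and a *demand graph* on some of its vertices, we seek a heaviest forest connecting no demand pair. This is optimization over $P(G)$, where the non-edges of $G$ are the demand pairs and the edges absent from the network have weight zero. A vertex in no demand pair is *universal* in $G$, that is, adjacent to all other vertices. We write $G\vee K_m$ for $G$ with $m$ universal vertices added. A class of graphs is *closed* if it is closed under taking induced subgraphs and under adding universal vertices. Thus closed classes correspond to hereditary restrictions on the demand graph, the network being arbitrary.

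Several hard special cases have been studied separately, among them multicut in trees [10] and the partition of a graph into few colourful components [1]. For the disjoint paths problem, Marx and Wollan [11] classified hereditary classes of demand graphs from the parameterized point of view. We borrow from them the plan of reducing an arbitrary class to a few patterns by Ramsey's theorem. We know of no earlier classification for forests.

Two kinds of graphs govern the answer.

- $G$ is of *type I* if there are two stable sets $S_1,S_2$ such that every pair of nonadjacent vertices lies in $S_1$ or in $S_2$.
- $G$ is of *type II*, or *nearly complete split*, if $V$ can be partitioned into a stable set $Z$ and a clique $K$ so that every vertex of $Z$ has at most one non-neighbour in $K$.

We call $G$ *$k$-tame* if there is a set $X$ of at most $k$ vertices such that $G-X$ is of type I or II, and no vertex of $X$ has a clique of size $k+1$ among its non-neighbours.

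In Section 2 we prove that nonnegativity and rank inequalities describe $P(G\vee K_m)$ for every $m$ exactly when $G$ is of type I (Theorem 2.4). The positive half is an application of matroid intersection.

Sections 3 and 4 prove the main result, Theorem 4.6. *If all graphs of a closed class are $k$-tame for some fixed $k$, then the maximum weight clique-connecting forest problem has a polynomial time approximation scheme on the class. On every other closed class it is APX-hard.* Type II is the unexpected part of this statement. Such graphs can contain arbitrarily many disjoint obstructions to type I, and they need a different algorithm.

## 2. Formulation and rank facets

To *merge* a clique $C$ of $G$ is to replace it by one vertex, adjacent to the common neighbours of the vertices of $C$. In $\overline G$, this identifies the vertices of $C$. We write $P_j$ and $C_j$ for the path and the cycle on $j$ vertices, and $+$ for disjoint union.

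**Lemma 2.1.** *Each of the two types is preserved by deleting a vertex, adding a universal vertex and merging a clique.*

*Proof.* Only merging needs an argument, and it suffices to merge an edge $xy$. For type I, take the images of $S_1$ and $S_2$. For type II, put the new vertex in $K$ if $x,y\in K$, and in $Z$ otherwise. □

**Lemma 2.2.** *A graph $G$ is of type I if and only if $\overline G$ has no induced $K_{1,3}$, $P_4$, $C_4$, $P_3+K_2$ or $3K_2$. If so, $S_1$ and $S_2$ can be found in polynomial time.*

*Proof.* In none of the five graphs can the edges be covered by two cliques. Conversely, let $H$ be $\overline G$ without its isolated vertices, and suppose that $H$ is nonempty and contains none of the five. If $H$ is disconnected, then it has exactly two components and both are complete.

Suppose that $H$ is connected and not complete. A connected graph with no induced $P_4$ or $C_4$ has a universal vertex [13]. So the set $U$ of universal vertices of $H$ is nonempty, and $H-U$ is disconnected. As $H$ has no induced $K_{1,3}$, the graph $H-U$ consists of two complete components. Adding $U$ to each gives $S_1$ and $S_2$. □

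We use the matroid intersection theorem of Edmonds [7] (see [12], Chap. 41). For two matroids on $E$ with rank functions $r_1,r_2$, the system $x\ge0$, $x(A)\le r_i(A)$ $(A\subseteq E,\ i=1,2)$ is totally dual integral and describes the convex hull of the common independent sets. A heaviest common independent set can be found in polynomial time.

**Proposition 2.3.** *If $G$ is of type I, then $P(G)$ is described by the totally dual integral system*

$$x\ge0,\qquad x(E(U))\le |U|-\max\{1,|U\cap S_1|,|U\cap S_2|\},\qquad \emptyset\neq U\subseteq V, \tag{2}$$

*and one can optimize over $P(G)$ in polynomial time.*

*Proof.* Let $M_i$ be the cycle matroid of the multigraph obtained by identifying the vertices of $S_i$ and keeping all edges. Its independent sets are the forests of $G$ in which no tree has two vertices of $S_i$. So the common independent sets of $M_1$ and $M_2$ are the clique-connecting forests.

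The system (2) is clearly valid. Given $A\subseteq E$, the components of $A$ in the $i$th multigraph determine a partition $U_1,\dots,U_p$ of $V$ with

$$A\subseteq\bigcup_j E(U_j),\qquad r_i(A)=\sum_j\bigl(|U_j|-\max\{1,|U_j\cap S_i|\}\bigr).$$

Hence every inequality of Edmonds' system is dominated by a sum of inequalities (2). So (2) describes $P(G)$, and integer optimal dual solutions carry over. □

Call $G$ *rank-described* if $P(G)$ is described by nonnegativity and rank inequalities. Equivalently, every facet has an inequality with coefficients in $\{0,1\}$.

**Theorem 2.4.** *For every graph $G$, the following are equivalent:*

(i) *$G$ is of type I;*

(ii) *$G\vee K_m$ is rank-described for every $m\geq 0$;*

(iii) *$G\vee K_4$ is rank-described.*

*Proof.* Lemma 2.1 and Proposition 2.3 show that (i) implies (ii), which implies (iii).

Fixing variables to 0 or 1 preserves a description with 0–1 coefficients. So being rank-described passes to induced subgraphs. It also survives the merging of an edge $f$: choose one original edge for each edge of the merged graph, set $x_f=1$, and set the other unchosen variables to 0. In the complement, merging turns $3K_2$ into $P_3+K_2$, and $P_3+K_2$ into $P_4$. By Lemma 2.2, it remains to refute (iii) when $\overline G$ is $P_4$, $C_4$ or $K_{1,3}$.

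*Case 1: $\overline G$ is the path or the cycle $abcd$.* Take universal vertices $u,p,q$, and let

$$A=\{ua,up,ap\}\cup\{uc,uq,cq\}\cup\{pq,bp,dp,bq,dq\}.$$

We claim that

$$x(A)+2x_{ub}\le5 \tag{3}$$

defines a facet of the full-dimensional polytope obtained by keeping only the variables of $A\cup\{ub\}$. This will refute (iii).

A clique-connecting forest $F\subseteq A\cup\{ub\}$ has at least two trees on these seven vertices, so $|F|\le5$. If $|F|=5$, then one tree contains $a,c$ and the other contains $b,d$. The path from $a$ to $c$ cannot be $apqc$, which separates $b$ from $d$. So it passes through $u$, and $ub\notin F$. This proves that (3) is valid.

Suppose that $\lambda x=\gamma$ holds for all forests tight for (3). These include all forests in $A$ whose two trees have vertex sets

$$\{a,c,u\},\{b,d,p,q\};\qquad \{a,c,u,p\},\{b,d,q\};\qquad\text{or}\qquad \{a,c,u,q\},\{b,d,p\}.$$

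Exchanging edges within these trees shows that $\lambda$ is constant on each of the three parts of $A$, say with values $\lambda_1,\lambda_2,\lambda_3$. Moreover,

$$\gamma=\lambda_1+\lambda_2+3\lambda_3=2\lambda_1+\lambda_2+2\lambda_3=\lambda_1+2\lambda_2+2\lambda_3,$$

so the three values are equal. The tight forest $\{ub,bp,dp,pq\}$ now gives $\lambda_{ub}=2\lambda_1$. The claim follows.

*Case 2: $\overline G$ is a star with centre $z$ and leaves $s_1,s_2,s_3$.* Take universal vertices $o,p_1,p_2,p_3$. Let $A$ consist of the twelve edges $zp_i$, $op_i$ and $p_is_j$ $(i\ne j)$. Let $\bar x$ be $1/2$ on $A$ and 0 elsewhere. Put

$$F=\{zp_1,op_2,op_3,p_2s_1,p_2s_3,p_3s_2\},\qquad B=A\setminus F.$$

Each of the pairs

$$(F,\ B-p_3s_1),\qquad (F,\ B-zp_3),\qquad (F-op_3+p_3s_1,\ B-p_3s_1)$$

consists of two clique-connecting forests covering all but one edge of $A$. By symmetry, every proper subset of $A$ is a union of two such forests. Also $\mathrm{rk}(A)=6$. Hence $\bar x$ satisfies every rank inequality.

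If $\bar x$ were in the polytope, it would be a convex combination of clique-connecting forests with six edges of $A$. In such a forest, $s_1,s_2,s_3$ lie in one tree, which avoids $z$ and contains at least two of the $p_i$. So $\deg(z)\le1$, and $\deg(z)=1$ forces $\deg(o)\le2$. Thus $2\deg(z)+\deg(o)\le4$, whereas $\bar x$ gives $9/2$. □

**Corollary 2.5.** *The formulation (1) describes $P(G\vee K_m)$ for every $m$ if and only if $G$ has at most two non-edges.*

*Proof.* If $G$ has at most two non-edges, take them as $S_1,S_2$; then (1) implies (2). Otherwise either $G$ is not of type I and Theorem 2.4 applies, or $G$ has a stable set of size three. In the latter case, put $1/2$ on the three edges joining this set to a universal vertex, and 0 elsewhere. This vector satisfies (1), although the three edges have rank 1. □

## 3. Approximation

From now on weights are nonnegative, since negative edges can be given weight zero and dropped from the answer. We first recognize type II.

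**Lemma 3.1.** *In polynomial time, one can find either a partition showing that $G$ is of type II, or an induced subgraph with at most five vertices which is not of type II.*

*Proof.* We work in $H=\overline G$. We seek a partition into a clique $Z$ and a stable set $K$ such that each vertex of $Z$ has at most one neighbour in $K$. If $H$ has no partition into a clique and a stable set, then it contains an induced $2K_2$, $C_4$ or $C_5$ [9], and these have none either. Otherwise find such a partition (this is an instance of 2-SAT). After moving at most one vertex to $Z$, each vertex of $K$ has a non-neighbour in $Z$.

Suppose that some $z\in Z$ has two neighbours $k_1,k_2\in K$, and let $z_i\in Z$ be a non-neighbour of $k_i$. If $z_1$ or $z_2$ is adjacent to neither $k_1$ nor $k_2$, we get an induced $K_{1,3}$ with centre $z$. Otherwise $k_1z_2z_1k_2$ is an induced path, all of whose vertices are adjacent to $z$. In both subgraphs, every partition into a clique and a stable set puts $z$ in the clique and two of its neighbours in the stable set. □

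The algorithm for type II solves a more general problem. Let $D$ be a loopless digraph on $W\cup\{*\}$, possibly with parallel arcs, with nonnegative arc weights $w$. No arc leaves $*$, and each $v\in W$ has an arc of weight zero to $*$. A *selection on* $L\subseteq W$ consists of exactly one arc out of each vertex of $L$. Some directed cycles are declared forbidden, by any rule that can be tested in polynomial time. A selection is *admissible* if it contains no forbidden cycle.

**Lemma 3.2.** *For each fixed integer $t\ge1$, one can find in polynomial time an admissible selection on $W$ whose weight is at least $t/(t+1)$ times the maximum.*

*Proof.* We adapt the cycle-shrinking method for optimum branchings [6]. Small shrunk sets are examined by enumeration, and large ones are cut off at a small loss.

We maintain a partition of $W$ into *clusters*, a number $\pi(L)$ for each cluster $L$, and a number $h(v)$ for each $v\in W$. An arc $a$ with tail $v$ has *slack* $\sigma(a)=h(v)-w(a)$. Every cluster $L$ will satisfy three conditions.

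(a) Every arc leaving $L$ has nonnegative slack.

(b) Every admissible selection $S$ on $L$ satisfies
$$w(S)\le\pi(L)-\sum\{\sigma(a): a\in S,\ a\text{ leaves }L\}.$$

(c) For each $v\in L$ we know a spanning tree $T_{L,v}$ of $L$, directed towards $v$, of weight $\pi(L)-h(v)$. All its arcs have slack at most zero.

A cluster is either *finished*, with an assigned selection, or *open*, with a chosen leaving arc of slack zero. Initially each $\{v\}$ is open, its chosen arc is a heaviest arc out of $v$, and $\pi(\{v\})=h(v)$ is the weight of that arc.

Suppose that the chosen arcs form a directed cycle through open clusters $L_1,\dots,L_s$. Replace these clusters by their union $L$, with $\pi(L)=\sum_i\pi(L_i)$. Condition (a) is clear, and (b) follows by summing and discarding nonnegative slacks. For (c), let $v\in L_j$. Take $T_{L_j,v}$ and add, for each $i\ne j$, the chosen arc of $L_i$ together with the tree of $L_i$ directed towards the tail of that arc. Each such $i$ contributes exactly $\pi(L_i)$. We then treat $L$ according to its size.

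*If $|L|>t$,* choose $v\in L$ minimizing $h(v)$. Finish $L$ with the selection formed by $T_{L,v}$ and the zero arc from $v$ to $*$. By (c), each arc of the tree has weight at least $h(v)$. Hence $\pi(L)-h(v)\ge t\,h(v)$, and the selection has weight at least $\frac t{t+1}\pi(L)$.

*If $|L|\le t$,* compute by enumeration the largest weight $g$ of an admissible selection on $L$ with no arc leaving $L$. Put $g=-\infty$ if there is none. Let $\eta$ be the minimum of $\pi(L)-g$ and of the slacks of the arcs leaving $L$. By (a) and (b), $\eta\geq0$. Subtract $\eta$ from $\pi(L)$ and from every $h(v)$ with $v\in L$. This preserves (a) and (c). It preserves (b) for selections with a leaving arc, because their right-hand side does not decrease. It preserves (b) for the other selections, because still $g\le\pi(L)$. If now $\pi(L)=g$, finish $L$ with a selection attaining $g$. Otherwise some leaving arc has slack zero; choose it and leave $L$ open.

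The process stops after fewer than $|W|$ unions. Assign to each open cluster $L$ its chosen arc and the tree directed towards the tail of that arc. This selection has weight $\pi(L)$.

The chosen arcs form no cycle of clusters, and a finished cluster is left only by an arc to $*$. So every cycle in the union of the assigned selections lies within a selection found by enumeration. The union is therefore admissible. Each $\pi(L)$ is nonnegative, by (b) applied to the zero arcs, so the union has weight at least $\frac t{t+1}\sum_L\pi(L)$. By (a) and (b), no admissible selection on $W$ weighs more than $\sum_L\pi(L)$. □

**Proposition 3.3.** *For fixed $t\ge1$ and $G$ of type II, one can find in polynomial time a clique-connecting forest whose weight is at least $t/(t+1)$ times the maximum.*

*Proof.* For $z\in Z$, let $z'$ be its non-neighbour in $K$, if it has one. A forest is clique-connecting exactly when no tree contains two vertices of $Z$ or a pair $z,z'$.

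Define $D$ with $W=K$. Besides the zero arcs, each edge of $G$ gives the following arcs, with the weight of the edge.

- An edge $uv$ inside $K$ gives the arcs $(u,v)$ and $(v,u)$.
- An edge $uz$ with $z\in Z$ gives a *marked* arc $(u,z')$ if $z'$ exists, and an arc $(u,*)$ otherwise.

There is no loop, as $z'z\notin E$. Forbid the cycles with fewer than two marked arcs.

A selection in which every cycle has a marked arc yields a forest of the same weight, with at most one vertex of $Z$ in each tree. Conversely, every such forest arises in this way: direct each tree towards its vertex in $Z$ if it has one, and otherwise towards any vertex, which then takes its zero arc. A tree contains both $z$ and $z'$ precisely when the unmarked arcs lead from $z'$ to a selected arc coming from an edge $uz$. This is precisely a cycle with one marked arc. So the admissible selections give exactly the clique-connecting forests, and Lemma 3.2 applies. □

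**Theorem 3.4.** *For each fixed $k$, the maximum weight clique-connecting forest problem has a polynomial time approximation scheme on $k$-tame graphs.*

*Proof.* We may assume $k\ge1$. Find the set $X$ by enumeration, and let $G^+$ be obtained from $G$ by making the vertices of $X$ universal. Then $G^+$ is of type I or II. Fix $t$ and put $\ell=2k^2t$. Let $F^*$ be an optimal forest of $G$, of weight $\mathrm{OPT}$. We enumerate all forests with at most $\ell$ edges, so we may assume $|F^*|>\ell$.

For each clique-connecting forest $F_0$ of $G$ with $\ell$ edges, proceed as follows. Let $\mu$ be the least weight in $F_0$, and change to zero every weight larger than $\mu$ outside $F_0$. Merge the trees of $F_0$ in $G^+$, giving each new edge the largest weight of an edge that it represents. By Lemma 2.1 and Propositions 2.3 and 3.3, we obtain a clique-connecting forest $F\supseteq F_0$ of $G^+$ that is within a factor $t/(t+1)$ of the best such forest, for the modified weights.

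In each tree of $F$, the vertices outside $X$ form a clique of $G$. So a vertex of $X$ has at most $2k$ non-neighbours in its tree, and $F$ connects at most $2k^2$ nonadjacent pairs of $G$. The path joining such a pair has an edge outside $F_0$. Deleting one such edge for each pair gives a clique-connecting forest of $G$, and loses at most $2k^2\mu$ in modified weight.

When $F_0$ consists of the $\ell$ heaviest edges of $F^*$, the weight of $F^*$ is unchanged and $\mu\le \mathrm{OPT}/\ell$. The best forest found thus has weight at least $\bigl(\frac t{t+1}-\frac1t\bigr)\mathrm{OPT}\ge(1-2/t)\,\mathrm{OPT}$. □

## 4. Stable set polytopes and hardness

Throughout this section, $\Gamma$ is a cubic graph with $n$ vertices and $m=3n/2$ edges. We use the fact that there is an $\varepsilon_0>0$ for which it is NP-hard to find a stable set of size at least $(1-\varepsilon_0)\alpha(\Gamma)$ in a cubic graph [4].

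**Definition 4.1.** An *encoding* of $\Gamma$ in $G$ consists of a vector $c\in\mathbb Z_+^{E}$, an integer $\beta$ and distinct edges $f_v$ $(v\in V(\Gamma))$ with the two properties below, where $V_F=\{v: f_v\in F\}$.

(E1) For each stable set $I$ of $\Gamma$, some clique-connecting forest $F$ has $c(F)=\beta$ and $V_F=I$.

(E2) For each clique-connecting forest $F$, one can find in polynomial time a stable set $I\subseteq V_F$ with $|I|\ge |V_F|+c(F)-\beta$.

The *support* of the encoding consists of the edges $f_v$ and the edges of positive weight. It suffices to check (E2) for forests in the support. Below, unspecified weights are zero.

**Lemma 4.2.** *If $G'$ is obtained from $G$ by merging disjoint cliques, then an encoding in $G'$ yields an encoding in $G$.*

*Proof.* Choose a representative in each merged clique $C$, and regard the edges of $G'$ as edges of $G$ through these representatives. Let $\omega_C$ be the total weight of the edges of $G'$ at $C$, plus the number of edges $f_v$ at $C$. Give weight $\omega_C$ to each edge of the star joining the representative to the rest of $C$. Increase $\beta$ by the total weight of the stars. Then (E1) follows by adding all the stars.

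For (E2), let $F$ be in the new support. Whenever the star of $C$ is not contained in $F$, delete from $F$ all edges of $G'$ at $C$. The remaining edges of $G'$ in $F$ form a clique-connecting forest of $G'$. The deletions at $C$ reduce $|V_F|+c(F)$ by at most $\omega_C$, which is the weight of a missing star edge. So the quantity $|V_F|+c(F)-\beta$ does not decrease on passing to $G'$. □

We now give the basic encodings. The first is the link with stable sets observed in [5], Lemma 3.1 (see also [10]). The second is the usual reduction from vertex cover to Steiner trees [3].

**Lemma 4.3.** *The graph $\Gamma$ has an encoding in $\overline{mK_2}\vee K_1$, and one in $(K_{m+1}+K_1)\vee K_n$.*

*Proof.* Merging suitable triples turns $\overline{mK_2}$ into $\overline\Gamma$. With a universal vertex $o$, take $f_v=ov$, $c=0$ and $\beta=0$, and apply Lemma 4.2.

In the second graph, let the clique $K_{m+1}$ consist of $s_0$ and vertices $s_e$ $(e\in E(\Gamma))$. Let $z$ be the vertex nonadjacent to it, and let $p_v$ $(v\in V(\Gamma))$ be the universal vertices. Give weight 1 to the edges $f_v=zp_v$, $s_0p_v$ and $s_ep_v$ $(v\in e)$, and put $\beta=n+m$.

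For (E1), join $p_v$ to $z$ if $v\in I$, and to $s_0$ otherwise. Then join each $s_e$ to some $p_v$ with $v\in e\setminus I$. For (E2), suppose that $V_F$ contains $j$ edges of $\Gamma$. For each such edge $e$, the vertex $s_e$ is isolated in $F$. So $F$ has at least $j+2$ trees, and $c(F)\le\beta-j$. Delete from $V_F$ one end of each of these edges. □

Let $A$ and $B$ be disjoint stable sets. A *switch* for $(A,B)$ consists of four vertices $a,a'\in A$ and $b,b'\in B$ such that $ab$ and $a'b'$ are edges and $ab'$ is not.

**Lemma 4.4.** *If the vertex set of $G$ is the union of $3n$ disjoint switches for the same pair $(A,B)$, then $\Gamma$ has an encoding in $G\vee K_{6n+m}$.*

*Proof.* Take a universal vertex $r_e$ for each edge $e$ of $\Gamma$. A vertex $v$ with edges $e_0,e_1,e_2$ receives three switches $(a_i,a_i',b_i,b_i')$ and six universal *middle vertices* $p_i,q_i$, with indices modulo 3. Give weight 2 to the edges of the paths

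$$a_i\,p_i\,b_i,\qquad a_i'\,q_i\,b_i' \tag{4}$$

and

$$a_i\,q_i\,r_{e_i}\,b_i,\qquad a_i'\,p_{i+1}\,b_i'. \tag{5}$$

Put $f_v=a_0q_0$ and $\beta=2(12n+m)$.

For (E1), use the paths (5) if $v\in I$, and the paths (4) otherwise. Attach each unused $r_e$ by one edge of the support. This gives $6n$ trees on $18n+m$ vertices, hence weight $\beta$.

For (E2), each tree of $F$ has at most one vertex in $A$ and at most one in $B$. So $F$ has $6n+\delta$ trees for some $\delta\ge0$, and $c(F)=\beta-2\delta$. Exactly $\delta$ trees miss $B$, so at least $6n-\delta$ trees meet both $A$ and $B$. Each of these contains a middle vertex, and there are only $6n$ middle vertices. Hence at least $6n-2\delta$ trees are *regular*: they contain exactly one vertex of $A$, one vertex of $B$ and one middle vertex.

Let $I$ be the set of those $v\in V_F$ whose six vertices in $A$ all lie in regular trees. Then $|I|\ge|V_F|-2\delta$. It remains to show that $I$ is stable.

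Let $v\in I$. If $a_iq_i\in F$, then $a_i'$ must be joined to $p_{i+1}$, and so $a_{i+1}$ must be joined to $q_{i+1}$. As $f_v\in F$, all three edges $a_iq_i$ are in $F$. The path of $F$ from $a_i$ to $B$ starts with $a_iq_i$. It cannot continue to $a_i'$ or $b_i'$, which are nonadjacent to $a_i$. So it continues to $r_{e_i}$. If both ends of an edge $e$ were in $I$, the tree of $r_e$ would therefore contain two vertices of $A$. □

**Lemma 4.5.** *Let $G$ have distinct vertices $a_v,b_v$ $(v\in V(\Gamma))$, $k_e$ $(e\in E(\Gamma))$ and $z_{v,e}$ $(v\in e)$ such that:*

(i) *the vertices $b_v$ and $z_{v,e}$ together form a stable set;*

(ii) *$z_{v,e}$ is adjacent neither to $a_v$ nor to $k_e$;*

(iii) *$\{a_v,b_v\}\cup\{k_e:e\ni v\}$ is a clique for each $v$.*

*Then $\Gamma$ has an encoding in $G\vee K_{3n}$.*

*Proof.* Call the vertices in (i) *roots*, and denote the universal vertices by $y_{v,e}$. The *gadget* of $v$ consists of:

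- the edge $f_v=a_vb_v$, of weight 4;
- a path from $a_v$ to $b_v$ through the three vertices $y_{v,e}$, with four edges of weight 7;
- the three *spokes* $y_{v,e}z_{v,e}$, of weight 8.

Give weight 1 to each edge $k_ey_{v,e}$, and put $\beta=28n+m$.

For (E1), take $f_v$ and the spokes if $v\in I$, and the path otherwise. Both choices weigh 28. Join each $k_e$ to some $y_{v,e}$ with $v\notin I$.

For (E2), a gadget has four vertices that are not roots, so $F$ contains at most four of its edges. Call $v$ *broken* if $F$ contains at most three; the gadget then contributes at most 24. If $v$ is not broken, every vertex of its gadget is connected to a root within the gadget. By (ii), the root of $a_v$ is $b_v$. So $F$ contains either the whole path or $f_v$, and the gadget contributes at most 28. Call an unbroken $v\in V_F$ *weak* if one of its spokes is missing; its gadget contributes at most 27.

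Suppose that there are $p$ broken vertices, $q$ weak vertices and $j$ vertices $k_e$ isolated in $F$. If $k_e$ has degree two in $F$, then an end of $e$ is broken, since otherwise two roots would be connected. Hence

$$c(F)\le(28n-4p-q)+(m+3p-j)=\beta-p-q-j.$$

Delete the broken and the weak vertices from $V_F$. The remaining vertices have all their spokes in $F$. So if both ends of $e$ remain, then $k_e$ is isolated, by (ii). Deleting at most $j$ further vertices leaves a stable set. □

We can now prove the main result.

**Theorem 4.6.** *Let $\mathcal G$ be a closed class of graphs.*

(i) *If there is a $k$ such that all graphs of $\mathcal G$ are $k$-tame, then the maximum weight clique-connecting forest problem has a polynomial time approximation scheme on $\mathcal G$.*

(ii) *Otherwise the problem is APX-hard on $\mathcal G$, even with weights in $\{0,1,\dots,12\}$. Moreover, for every cubic graph $\Gamma$ with $n$ vertices there is a $G\in\mathcal G$ with $O(n)$ vertices such that a face of $P(G)$ projects onto the stable set polytope of $\Gamma$.*

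*Proof.* Part (i) is Theorem 3.4. For (ii), we first show how to construct, in polynomial time, an encoding of any $\Gamma$ in a graph of $\mathcal G$.

If $K_N+K_1\in\mathcal G$ for every $N$, then Lemma 4.3 does this. So assume that the cliques among the non-neighbours of a vertex have bounded size throughout $\mathcal G$. Then for every $k$, some $G\in\mathcal G$ remains of neither type after the deletion of any $k$ or fewer vertices.

By Lemmas 2.2 and 3.1, a graph of neither type has an induced subgraph of neither type with at most eleven vertices. Choosing such subgraphs greedily, we find graphs of $\mathcal G$ containing arbitrarily many disjoint ones. Keep many that are copies of the same labelled graph, say on $\{1,\dots,d\}$, and order them. Colour each pair of copies by the labelled bipartite graph between them. By Ramsey's theorem, and since there are finitely many possibilities, we obtain graphs $H_N$ on $\{1,\dots,N\}\times\{1,\dots,d\}$, for all $N$, such that:

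- $\overline{H_N}\in\mathcal G$;
- adjacency of $(i,s)$ and $(j,s')$ depends only on $s$, $s'$ and on whether $i<j$, $i=j$ or $i>j$;
- each *row* $\{i\}\times\{1,\dots,d\}$ induces in $\overline{H_N}$ a graph of neither type.

The adjacency rule is fixed, so $H_N$ can be constructed in polynomial time. Let $N$ be a sufficiently large constant multiple of $n$, and put $H=H_N$ and $G=\overline H$. Whenever we apply a lemma, we delete the unused vertices and add the universal vertices it requires.

Each *column* $\{1,\dots,N\}\times\{s\}$ is either a clique of $H$, in which case we call it *dense*, or a stable set of $H$, in which case we call it *sparse*. In each step below we either obtain an encoding or restrict $H$ further.

*Step 1: sparse columns.* Suppose that an edge of $H$ between different rows has an end in a sparse column. Then some vertex has at least $N-1$ neighbours in that column, and $K_{N-1}+K_1\in\mathcal G$ for all $N$. This has been excluded. So between a sparse column and any other column, $H$ has either no edge or exactly the $N$ edges within the rows. In the latter case we call the two columns *matched*. If two sparse columns are matched, Lemma 4.3 applies. So assume that the sparse columns together form a clique of $G$.

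*Step 2: pairs of dense columns.* Suppose that $G$ has both an edge and a non-edge between two dense columns $A$ and $B$. Consider four consecutive rows. The two middle rows contain a non-edge $ab'$ with $a\in A$ and $b'\in B$. Within the four rows, each of $a,b'$ has a neighbour of $G$ in the other column, since an earlier row, the same row and a later row are all available. This gives a switch in every four rows, and Lemma 4.4 applies.

So assume that between any two dense columns $H$ has either all edges or none. Let $R$ be the graph on the dense columns in which adjacency means that $H$ has all these edges.

*Step 3: the graph $R$.* Suppose that $A,B,C$ are pairwise nonadjacent in $R$. They induce a complete tripartite graph in $G$. Take distinct vertices $a,a'\in A$, $b,b'\in B$ and $u,u'\in C$, and merge $a$ with $u$ and $b'$ with $u'$. This produces a switch, and $A$ and $B$ stay stable. Doing so $3n$ times on disjoint vertices, we can apply Lemmas 4.4 and 4.2.

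Suppose that $D_1D_2D_3D_4$ is an induced path or cycle of $R$. Put $A=D_1\cup D_2$ and $B=D_3\cup D_4$. Any $a'\in D_1$, $a\in D_2$, $b'\in D_3$ and $b\in D_4$ form a switch, and Lemma 4.4 applies.

In the remaining case, $R$ contains none of the five graphs of Lemma 2.2. As a row is not of type I, some sparse column $K$ must be matched to a dense column $Z$. For $z\in Z$, let $\kappa(z)$ be the vertex of $K$ in the same row.

*Step 4: the column $Z$.* Suppose that a dense column $Y\neq Z$ is nonadjacent to $Z$ in $R$. Take $a,a'\in Z$ and $b,y\in Y$ in four different rows, and merge $y$ with $\kappa(a)$ into a vertex $b'$. Then $ab$ and $a'b'$ are edges and $ab'$ is not. Repeating this in disjoint sets of rows, we can apply Lemmas 4.4 and 4.2 to the stable sets arising from $Z$ and $Y$.

So assume that $Z$ is universal in $R$. Suppose that two other dense columns $A,B$ are nonadjacent in $R$. Choose $a_v\in A$, $b_v\in B$ and $z_{v,e}\in Z$, all in different rows. For each edge $e=uv$ of $\Gamma$, merge $\kappa(z_{u,e})$ and $\kappa(z_{v,e})$ into a vertex $k_e$. The three conditions of Lemma 4.5 hold, and Lemma 4.2 applies.

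*Step 5: the last case.* Now $R$ is complete, so the dense columns together form a stable set of $G$. As a row is not of type II, some dense column is matched to two sparse columns. Rename these three columns $Z$, $K$ and $K'$. Choose all the vertices $b_v$ and $z_{v,e}$ in $Z$, in different rows. Form $k_e$ from $K$ as in Step 4. Form $a_v$ by merging the three vertices of $K'$ in the rows of the vertices $z_{v,e}$ $(e\ni v)$. Again Lemmas 4.5 and 4.2 apply.

In every case we have an encoding in a graph $G\in\mathcal G$ with $O(n)$ vertices and $\beta=O(n)$. Let $c'$ be obtained from $c$ by adding 1 on each edge $f_v$. All entries of $c'$ are at most 12. The largest one comes from Lemma 4.2 at a vertex $a_v$ in Step 5, where $\omega_C=7+4+1$.

By (E2), the inequality $cx\le\beta$ is valid for $P(G)$, and $V_F$ is stable whenever $c(F)=\beta$. Together with (E1), this shows that the face $cx=\beta$ projects, through the coordinates $f_v$, onto the stable set polytope of $\Gamma$.

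Finally, the maximum of $c'$ over $P(G)$ is $\beta+\alpha(\Gamma)$. By (E2), a forest within a factor $1-\varepsilon$ of this maximum gives a stable set of size at least $\alpha(\Gamma)-\varepsilon(\beta+\alpha(\Gamma))$. Since $\alpha(\Gamma)\ge n/4$, this is $(1-O(\varepsilon))\alpha(\Gamma)$. This proves APX-hardness. □

If a terminal of the demand graph may stand for a whole set of mutually separated vertices, the two dichotomies coincide.

**Corollary 4.7.** *Let $\mathcal G$ be a closed class that is also closed under adding a nonadjacent twin of a non-universal vertex. If all its graphs are of type I, then (2) describes their polytopes and optimization is polynomial. Otherwise optimization is APX-hard on $\mathcal G$.*

*Proof.* The first case is Proposition 2.3. In the second, $\mathcal G$ contains the complement of one of the five graphs of Lemma 2.2. This complement has an edge and has no universal vertex. Replace each of its vertices by $k+2$ nonadjacent twins. After any $k$ deletions, the graph still contains the original obstruction to type I. It also contains an induced $C_4$, so it is not of type II. Hence it is not $k$-tame, and Theorem 4.6 applies. □

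Unless P = NP, the approximation scheme in Theorem 4.6(i) cannot in general be replaced by an exact algorithm. The construction below is essentially the one used by Even, Itai and Shamir [8] for two-commodity flows.

**Proposition 4.8.** *The maximum weight clique-connecting forest problem is NP-hard on 2-tame graphs, even with weights in $\{0,1\}$.*

*Proof.* Consider a CNF formula with $p\geq1$ nonempty clauses. Let the non-edges of $G$ be the pairs inside $\{s,a_1,\dots,a_p\}$, the pairs inside $\{t,b_1,\dots,b_p\}$, and all pairs $sb_j$ and $ta_j$. All further vertices will be universal. So $G$ is 2-tame, with $X=\{s,t\}$.

The edges of weight 1 are as follows. Join $s$ to $t$ by a chain with one link for each variable. A link consists of two parallel paths, one for each literal of the variable. Each path has one inner vertex for every occurrence of its literal, and one spare inner vertex. Join $a_j$ and $b_j$ to the occurrence vertices of clause $j$.

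A clique-connecting forest made of these edges has at least $p+1$ trees. If it has exactly $p+1$, then $s$ is connected to $t$ along the chain, and each $a_j$ has a neighbour off this path. Declaring false the literals on the path satisfies the formula. Conversely, a satisfying assignment gives disjoint paths from $s$ to $t$ and from each $a_j$ to $b_j$. Attaching the remaining vertices one at a time gives a clique-connecting forest with $p+1$ trees. □

## 5. Conclusion

When universal vertices may be added freely, rank inequalities describe the clique-connecting forest polytope exactly for type I. Unless P = NP, a closed class has an approximation scheme exactly when its graphs are $k$-tame for one value of $k$. Theorem 4.6(ii) also has an unconditional consequence. Stable set polytopes of cubic graphs can have superpolynomial extension complexity [2], so no other closed class has extended formulations of polynomial size.

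Two questions remain. The first is to decide which closed classes of $k$-tame graphs admit exact optimization in polynomial time. This is not settled here, even for type II. The methods of Zhao and Xiao [14], who recently solved the minimum-sum disjoint paths problem for any fixed number of pairs, may be relevant. The second is to find the analogue of Theorem 4.6 for weights in $\{0,1\}$, that is, for the rank function itself.
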